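# The Least Smoothing Bias of Taylor-Bernstein Upper Bounds for Path Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor-Bernstein inner approximation enforces a path constraint through the Log-Sum-Exp of the degree-$r$ Bernstein coefficients of a degree-$n$ Taylor polynomial. With smoothing parameter $\rho$, this leaves a bias $\ln(r+1)/\rho$ that mesh refinement cannot remove. We determine how much of it is unavoidable. Among all upper bounds with a $\rho$-Lipschitz gradient, convex or not, the least bias is $(\ln\min\{n,\sqrt r\}+O(1))/\rho$, uniformly in $n$ and $r$. Among weighted Log-Sum-Exp bounds with $n=r$, it is exactly the capacity of the binomial channel divided by $\rho$. Smoothing can also improve on the convex hull bound. With explicit weights and a suitable $\rho$, the overestimation under degree elevation falls from $O(r^{-1})$ to $O(r^{-2})$ for every polynomial with a unique maximizer.

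## 1. Introduction

Safety limits in process control and motion planning must hold at every instant, whereas a nonlinear programming solver accepts only finitely many inequalities. Guaranteed feasibility can be obtained by iteratively restricting sampled constraints [2], or by replacing the constraint on each subinterval with an upper bound. The Bernstein form suits the second approach [3], since a polynomial never exceeds its largest Bernstein coefficient [4]. Elevating the degree to $r$ reduces the excess at the rate $O(1/r)$ [5].

Chang, Li, Jiang and Fu's algorithm [1] applies this bound to a Taylor polynomial of the constraint and smooths the largest coefficient by Log-Sum-Exp (LSE). This gives one differentiable inequality per subinterval, at the price of a bias $\delta=\ln(r+1)/\rho$. Remarks 2 and 4 of [1] observe that $\delta$ survives refinement and must be deducted from the termination tolerance. In the experiments reported there, it takes 73% of that tolerance. A larger $\rho$ reduces the bias but increases the curvature seen by the solver.

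For the maximum of $d$ unrelated numbers, this trade-off has been studied in [6, 7, 8]. Samakhoana and Grimmer [8] proved that every convex overestimator as smooth as LSE has worst-case error at least $(0.8145-o(1))\ln d/\rho$. However, feasibility only requires a bound on the *polynomial*, and such a bound may lie below the largest coefficient. We therefore ask for the least bias of a smooth upper bound on the polynomial itself. To our knowledge, this question has not been studied. The contributions are the following.

- **The least bias is determined up to an additive constant.** After multiplication by $\rho$, it lies between $\ln\min\{n,\sqrt r\}-12$ and $\ln\min\{n,\sqrt r\}+3$ (Theorem 4). Asymptotically, this is at most half the bias in [1] and is below the barrier of [8]. It stops growing once $r$ reaches order $n^2$.

- **All valid weighted LSE bounds are characterized.** Their least bias is a channel capacity, and explicit weights attain it asymptotically (Theorem 1). For the degrees used in [1], the optimal weights are $(1,\frac18,1)$.

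- **The smoothing error and the Bernstein error are shown to cancel.** The explicit weights double the order of convergence under degree elevation (Theorem 2). No overestimator of the largest coefficient can do this.

Section 2 formulates the question, and Section 3 constructs the upper bounds. Section 4 proves the matching lower bound and relates it to finite termination. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Statement and Preliminaries

### 2.1. Problem Statement

Consider the parameterized problem

$$
\min_{u\in U}\Phi(x(t_f))\quad\text{s.t.}\quad \dot x=f(x,u),\quad x(t_0)=x_0,\quad h(u,t)\le0\ \ (t_0\le t\le t_f). \tag{1}
$$

Here $U\subset\mathbb R^{n_u}$ is compact and convex, and $h(u,t)$ is a scalar constraint evaluated along the trajectory.

**Assumption 1.** The objective is smooth in $u$. On each closed interval of an initial partition $\Pi^0$, the function $h$ is smooth in $(u,t)$ and $|\partial_t^qh|\le B_U$, where $q\ge2$.

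Put $n=q-1$. Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$, and let $M(p)=\max_{[0,1]}p$. For a subinterval $T$ with midpoint $c(T)$ and width $\Delta(T)$, set

$$
p_{u,T}(\tau)=\sum_{i=0}^n\frac{\partial_t^ih(u,c(T))}{i!}\big[\Delta(T)(\tau-\tfrac12)\big]^i .
$$

By Taylor's theorem, every function $F\ge M$ on $\mathcal P_n$ gives an upper bound

$$
H_F(u,T)=F(p_{u,T})+\frac{B_U}{q!}\Big(\frac{\Delta(T)}2\Big)^q\ \ge\ \max_{t\in T}h(u,t). \tag{2}
$$

For $r\ge n$, write $p=\sum_{j=0}^rb_j(p)B_j^r$, where $B_j^r(\tau)=\binom rj\tau^j(1-\tau)^{r-j}$. Define

$$
\|p\|_{[r]}=\max_j|b_j(p)|,\qquad \|p\|_{[\infty]}=\max_{[0,1]}|p|\le\|p\|_{[r]} .
$$

For $n\le r\le\infty$, a differentiable $F:\mathcal P_n\to\mathbb R$ is called a *$\rho$-majorant* if $F\ge M$ and

$$
|DF(p)[v]-DF(\tilde p)[v]|\le\rho\,\|p-\tilde p\|_{[r]}\|v\|_{[r]}\qquad(p,\tilde p,v\in\mathcal P_n). \tag{3}
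$$

Its *bias* is $F(0)$. The quantity to be determined is

$$
\beta(n,r)=\inf\{\rho F(0): F\text{ is a }\rho\text{-majorant}\}.
$$

It does not depend on $\rho$, because $F\mapsto F(\rho\,\cdot)/\rho$ maps the $1$-majorants onto the $\rho$-majorants. The construction in [1] gives $\beta(n,r)\le\ln(r+1)$.

**Remark 1.** Condition (3) limits the curvature that smoothing adds to (2), in a control direction $e$, to $\rho\max_j|\partial_eb_j|^2$. All majorants constructed below are convex and satisfy

$$
F(p+c)=F(p)+c\qquad(c\in\mathbb R). \tag{4}
$$

Under (4), $F(0)$ is exactly the overestimation that remains in (2) as $\Delta(T)\to0$. The lower bound on $\beta$ uses neither convexity nor (4).

### 2.2. Preliminaries

The binomial channel maps $\tau\in[0,1]$ to $j$ with probability $B_j^r(\tau)$. Its capacity satisfies

$$
C_r=\min_Q\max_{\tau\in[0,1]}\sum_jB_j^r(\tau)\ln\frac{B_j^r(\tau)}{Q_j}, \tag{5}
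$$

where the minimum over probability vectors is attained at a unique $Q^*$ [9]. Moreover, $C_r=\frac12\ln\frac{\pi r}{2e}+o(1)$ [10, 11].

We use two facts about trigonometric polynomials [12]. The first is Bernstein's inequality $\max|g'|\le n\max|g|$ for degree at most $n$. The second is that there is an even probability density on $[-\pi,\pi]$, the Fejér–Korovkin kernel, which has degree $n$ and first cosine moment $\cos\frac\pi{n+2}$. A random variable $Z$ with this density satisfies

$$
\mathbb EZ=0,\qquad \mathbb EZ^2\le\frac{\pi^2}2\,\mathbb E(1-\cos Z)\le\frac{\pi^4}{4n^2}. \tag{6}
$$

Throughout, $\tau_j=j/r$ and $\chi(\theta)=\sin^2(\theta/2)$. The map $p\mapsto p\circ\chi$ identifies $\mathcal P_n$ with the even trigonometric polynomials of degree at most $n$.

## 3. Construction of Low-Bias Upper Bound Functions

### 3.1. Weighted Log-Sum-Exp Construction

For positive weights $w_0,\dots,w_r$, define

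$$
L_{w,\rho}(p)=\frac1\rho\ln\sum_{j=0}^rw_je^{\rho b_j(p)},\qquad
D_w(\tau)=\sum_{j=0}^rB_j^r(\tau)\ln\frac{B_j^r(\tau)}{w_j}.
$$

The second derivative of $L_{w,\rho}$ in directions $v,\tilde v$ is $\rho$ times a covariance of $b_j(v)$ and $b_j(\tilde v)$. Hence (3) holds for every $w$. The bias is $\rho^{-1}\ln\sum_jw_j$, and [1] uses $w_j\equiv1$.

Our explicit weights are

$$
\hat w_j=\binom rje^{-\eta_j-\eta_{r-j}},\qquad \eta_0=0,\qquad \eta_j=j\sum_{k=j}^{r-1}\frac1k\quad(1\le j\le r). \tag{7}
$$

The sums $\eta_j$, and the computation of their binomial mean below, come from nearly unbiased entropy estimation [13, 14].

**Theorem 1.** *Let $r\ge1$ and $\rho>0$.*

*(a) $L_{w,\rho}\ge M$ on $\mathcal P_r$ if and only if $D_w\le0$ on $[0,1]$. The least bias of such a bound is $C_r/\rho$, and it is attained only by $w=e^{C_r}Q^*$.*

*(b) The weights (7) satisfy $D_{\hat w}\le0$, $\hat w_j\le1$ and $\sum_j\hat w_j\le2+\sqrt{\pi r/(2e)}$.*

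*(c) If $r\ge2$ and $L_{w,\rho}\ge M$ holds merely on $\mathcal P_2$, then $\sum_jw_j\ge\sqrt{2(r-1)/(\pi e)}$.*

*Proof.* (a) Jensen's inequality with the probabilities $B_j^r(\tau)$ gives

$$
L_{w,\rho}(p)\ge p(\tau)-D_w(\tau)/\rho ,
$$

which proves sufficiency. Conversely, fix $\tau\in(0,1)$ and choose $p\in\mathcal P_r$ with $\rho b_j=\ln(B_j^r(\tau)/w_j)$. Then $L_{w,\rho}(p)=0$ and $p(\tau)=D_w(\tau)/\rho$, so $D_w(\tau)\le0$ is necessary. The endpoints follow by continuity.

Write $w=e^cQ$ with $Q$ a probability vector. The condition $D_w\le0$ says that $c$ is at least the inner maximum in (5). This proves the remaining claims.

(b) We have $\sum_jB_j^r(\tau)\eta_j=r\tau\varphi(\tau)$, where

$$
\varphi(\tau)=\sum_{i=0}^{r-1}B_i^{r-1}(\tau)\sum_{k=i+1}^{r-1}\frac1k .
$$

Here $\varphi(1)=0$, and differentiation of the Bernstein form gives

$$
\varphi'(\tau)=-\sum_{i=0}^{r-2}\frac{r-1}{i+1}B_i^{r-2}(\tau)=-\frac{1-(1-\tau)^{r-1}}\tau\ge-\frac1\tau .
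$$

Thus $\varphi(\tau)\le-\ln\tau$, and

$$
D_{\hat w}(\tau)=r\tau[\ln\tau+\varphi(\tau)]+r(1-\tau)[\ln(1-\tau)+\varphi(1-\tau)]\le0 .
$$

For $0<j<r$, the trapezoidal rule for the convex function $1/x$ gives

$$
\eta_j=-j\ln\tau_j+\tfrac12(1-\tau_j)+\varepsilon_j,\qquad 0\le\varepsilon_j=O(1/j).
$$

Hence $\hat w_j=e^{-1/2-\varepsilon_j-\varepsilon_{r-j}}B_j^r(\tau_j)\le1$. The logarithmic error in Stirling's formula for $k!$ is positive, decreasing and $O(1/k)$. Therefore

$$
\hat w_j=\frac{e^{-\varepsilon_j'}}{\sqrt{2\pi e\,r\,\tau_j(1-\tau_j)}},\qquad
0\le\varepsilon_j'=O\Big(\frac1{\min\{j,r-j\}}\Big). \tag{8}
$$

Finally, $\hat w_0=\hat w_r=1$, and convexity gives $\sum_{j=1}^{r-1}(j(r-j))^{-1/2}\le\int_0^r(x(r-x))^{-1/2}dx=\pi$. Summing (8) proves the bound.

(c) Let $A=2(r-1)$, $a\in[0,1]$ and $p(\tau)=-A(\tau-a)^2/\rho$. Then $M(p)=0$ and

$$
\rho b_j(p)=-A(\tau_j-a)^2+2\tau_j(1-\tau_j)\le-A(\tau_j-a)^2+\tfrac12 .
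$$

Hence $1\le e^{1/2}\sum_jw_je^{-A(\tau_j-a)^2}$. Integration over $a\in[0,1]$ yields $1\le\sqrt{\pi e/A}\,\sum_jw_j$. ∎

By (b) and the asymptotics of $C_r$, the explicit weights have bias $(C_r+o(1))/\rho$. They can be precomputed. In the gradient formula of [1], one only replaces $e^{\rho b_j}$ by $\hat w_je^{\rho b_j}$.

### 3.2. Error Analysis

With unit weights, the smoothing error is added to the error of the convex hull bound. With the weights (7), the two can cancel. Part (a) below is the classical first-order behaviour (cf. [5]), included for comparison.

**Theorem 2.** *Let $p$ be a fixed polynomial with a unique maximizer $\tau_*$ in $[0,1]$, and put $K=-\tau_*(1-\tau_*)p''(\tau_*)\ge0$. As $r\to\infty$:*

*(a) $\max_jb_j(p)-M(p)=K/(2r)+O(r^{-2})$.*

*(b) If $K>0$ and $\rho=\kappa r/K$ with $\kappa>0$ fixed, then*

$$
L_{\hat w,\rho}(p)-M(p)=\frac K{2r}\cdot\frac{\kappa-1-\ln\kappa}{\kappa}+O(r^{-2}). \tag{9}
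$$

*(c) For every value of $K$, $\ 0\le\inf_{\rho>0}L_{\hat w,\rho}(p)-M(p)=O(r^{-2})$.*

*Proof.* Write $M=M(p)$ and $W(\tau)=-\tau(1-\tau)p''(\tau)$. The letters $c,C$ denote positive constants independent of $r$. The coefficients of a monomial are

$$
b_j(\tau^l)=\prod_{i=0}^{l-1}\frac{j-i}{r-i}=\prod_{i=0}^{l-1}\Big(\tau_j-\frac{i(1-\tau_j)}{r-i}\Big).
$$

Expanding the product gives, uniformly in $j$,

$$
b_j(p)=p(\tau_j)+\frac{W(\tau_j)}{2r}+O(r^{-2}). \tag{10}
$$

(a) Let $k$ be the order of the zero of $M-p$ at $\tau_*$, and put $z=|\tau-\tau_*|$. Uniqueness gives $M-p\ge cz^k$ on $[0,1]$.

We also have $|W-K|\le Cz^{k/2}$. For $k\le2$, this holds because $W$ is Lipschitz. For $k\ge3$, we have $K=0$. In that case $W$ vanishes to order $k-1$ if $\tau_*$ is an endpoint, and to order $k-2$, with $k\ge4$, if it is interior.

Since $-cz^k+Cz^{k/2}/r\le C^2/(4cr^2)$, equation (10) gives the upper estimate. The node nearest to $\tau_*$ gives the lower one.

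(b) Now $\tau_*$ is interior and $k=2$. Choose a smooth cutoff $0\le\zeta\le1$, supported in $(0,1)$ and equal to $1$ near $\tau_*$. Set

$$
I_r(\tau)=\frac{\zeta(\tau)\,e^{\kappa W(\tau)/(2K)}}{\sqrt{2\pi e\,\tau(1-\tau)}}\;e^{\kappa r(p(\tau)-M)/K}.
$$

By (8), (10) and $\hat w_j\le1$,

$$
\sum_j\hat w_je^{\rho(b_j-M)}=\big(1+O(r^{-1})\big)\,r^{-1/2}\sum_jI_r(\tau_j)+O(re^{-cr}).
$$

We have $|I_r''|\le C(r+r^2z^2)e^{-crz^2}$, so $\int|I_r''|=O(r^{1/2})$. The trapezoidal rule therefore gives

$$
r^{-1}\sum_jI_r(\tau_j)=\int_0^1 I_r+O(r^{-3/2}).
$$

Laplace's method at the nondegenerate maximum gives

$$
r^{1/2}\int_0^1I_r=\frac{e^{\kappa/2}}{\sqrt{2\pi e\,\tau_*(1-\tau_*)}}\sqrt{\frac{2\pi K}{\kappa|p''(\tau_*)|}}+O(r^{-1})
=\frac{e^{(\kappa-1)/2}}{\sqrt\kappa}+O(r^{-1}).
$$

Taking logarithms and dividing by $\rho$ proves (9).

(c) Nonnegativity follows from Theorem 1. If $K>0$, take $\kappa=1$ in (9). If $K=0$, let $\rho\to\infty$ and use (a). ∎

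**Remark 2.** For $K>0$, every $\kappa>1/e$ gives a smooth bound that is tighter than the convex hull bound for large $r$. The constant $K$ need not be known. The bound is valid for all $\rho$ and jointly convex in $(p,1/\rho)$, so $1/\rho$ can be made a decision variable, as in [15]. The constants in Theorem 2 depend on $p$. Second-order enclosures can also be built from samples of $p$ and a derivative bound [5]. Here the gain comes from the smoothing itself.

### 3.3. A Construction Independent of the Bernstein Degree

By Theorem 1(c), the bias of a weighted LSE bound grows at least like $\frac12\ln r$, even for quadratics. To remove this growth, we smooth the exact maximum on $5n$ short cells and combine the cells by LSE. The local step uses the stability of maximization under Laplace noise, an idea from differential privacy [16, 17]. Its purpose here is to keep the curvatures of the two steps from adding.

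Let $N=5n$. For $p\in\mathcal P_n$, define

$$
p_i(s)=p\Big(\chi\Big(\frac{(2i-1+s)\pi}{2N}\Big)\Big),\qquad |s|\le1,\quad i=1,\dots,N .
$$

Let $\xi_1,\xi_2,\dots$ be independent with density $\frac12e^{-|x|}$, and put $\xi(s)=\sum_{k\ge1}2^{-k}\xi_ks^k$. This series converges uniformly almost surely, and $\mathbb E\max_{|s|\le1}|\xi(s)|\le1$. Define

$$
G_i(p)=\mathbb E\max_{|s|\le1}\big(p_i(s)+\xi(s)\big),\qquad G(p)=\ln\sum_{i=1}^Ne^{G_i(p)} .
$$

**Theorem 3.** *The function $G$ is a convex $1$-majorant for every $n\le r\le\infty$. It satisfies (4) and $G\le M+1+\ln(5n)$.*

*Proof.* Convexity and (4) are immediate. Since $\mathbb E\xi(s)=0$, we have $\max p_i\le G_i(p)\le\max p_i+1$. Together with $M(p)=\max_i\max p_i$, this gives both bounds on $G$. It remains to prove (3), and it suffices to do so for $r=\infty$.

Fix $p$ and $v$ with $\|v\|_{[\infty]}\le1$, and expand $v_i(s)=\sum_kc_ks^k$. Bernstein's inequality gives $|c_k|\le(\pi/10)^k/k!$. Hence

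$$
\sum_{k\ge1}2^k|c_k|\le e^{\pi/5}-1<1 .
$$

Let $\Lambda\ge0$ be a bounded continuous functional on $C[-1,1]$ that is unchanged by adding constants. We claim that

$$
\mathbb E\Lambda(\xi+a'v_i)\le e^{|a'-a|}\,\mathbb E\Lambda(\xi+av_i)\qquad(a,a'\in\mathbb R). \tag{11}
$$

Up to a constant, adding a Taylor polynomial of $(a'-a)v_i$ to $\xi$ translates finitely many $\xi_k$ by $(a'-a)2^kc_k$. This multiplies their joint density by at most $e^{|a'-a|}$. The Taylor polynomials converge uniformly, so dominated convergence proves (11).

Put $g_i(a)=G_i(p+av)$, and let $g_i'$ be the right derivative of this convex function. Apply (11) to

$$
\Lambda_\pm(\zeta)=1\pm\frac{\max(p_i+\zeta+\varepsilon v_i)-\max(p_i+\zeta)}\varepsilon\in[0,2]
$$

and let $\varepsilon\downarrow0$. We obtain

$$
1\pm g_i'(a')\le e^{|a'-a|}\big(1\pm g_i'(a)\big).
$$

Since $|g_i'|\le1$, it follows that $g_i'$ is locally Lipschitz and that, almost everywhere,

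$$
g_i''\le1-|g_i'|\le1-(g_i')^2 .
$$

With $y_i=e^{g_i}/\sum_ke^{g_k}$, we conclude that almost everywhere

$$
\frac{d^2}{da^2}G(p+av)=\sum_iy_i\big(g_i''+(g_i')^2\big)-\Big(\sum_iy_ig_i'\Big)^2\le1 .
$$

The convex function $G$ is differentiable along every line, hence differentiable. Integration gives

$$
G(p+v)\le G(p)+DG(p)[v]+\tfrac12\|v\|_{[\infty]}^2\qquad\text{for all }p,v.
$$

For a differentiable convex function, this inequality is equivalent to a $1$-Lipschitz gradient [18, Theorem 5.8]. ∎

## 4. Optimality and Convergence Analysis

### 4.1. The Least Bias

Put $\mu=\min\{n,\sqrt r\}$. The lower bound rests on polynomials of norm at most one that imitate a step pattern on about $\mu/25$ nodes, with errors that are summable away from the jumps.

**Lemma 1.** *Let $\mu\ge25$ and $m=\lfloor\mu/25\rfloor$. Put $\theta_i=(i-\frac12)\pi/m$ and $\nu_i=\chi(\theta_i)$ for $1\le i\le m$. Given integers $1\le a\le a'\le m$, let $s_i=1$ for $a<i\le a'$ and $s_i=-1$ otherwise. Then there is $v\in\mathcal P_n$ with $\|v\|_{[r]}\le1$ and*

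$$
|v(\nu_i)-s_i|\le d(i-a)+d(i-a'),\qquad d(k)=\frac6{625\,(k-\frac12)^2}.
$$

*Moreover, $\sum_{k\in\mathbb Z}d(k)=6\pi^2/625<\frac1{10}$.*

*Proof.* Let $\sigma$ be even and $2\pi$-periodic, equal to $1$ on $(a\pi/m,a'\pi/m]$ and to $-1$ on the rest of $[0,\pi]$. With $Z$ as in (6), the formula $\tilde v(\chi(\theta))=\mathbb E\sigma(\theta+Z)$ defines $\tilde v\in\mathcal P_n$ with $|\tilde v|\le1$ on $[0,1]$.

For finite $r$, take $v=\sum_j\tilde v(\tau_j)B_j^r$. The Bernstein operator does not increase degree, so $v\in\mathcal P_n$ and $\|v\|_{[r]}\le1$. For $r=\infty$, take $v=\tilde v$.

Fix $i$. Let $J$ be binomial with parameters $(r,\nu_i)$ and independent of $Z$. Define $\Theta\in[0,\pi]$ by $\chi(\Theta)=X:=J/r$, and put $\Theta=\theta_i$ if $r=\infty$. Then $v(\nu_i)=\mathbb E\sigma(\Theta+Z)$. For finite $r$,

$$
\frac{2(\Theta-\theta_i)^2}{\pi^2}\le4\sin^2\frac{\Theta-\theta_i}4
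=(\sqrt X-\sqrt{\nu_i})^2+(\sqrt{1-X}-\sqrt{1-\nu_i})^2\le\frac{(X-\nu_i)^2}{\nu_i(1-\nu_i)} .
$$

The last expression has mean $1/r$. Together with (6), this yields

$$
\mathbb E\Big[\frac m\pi(\Theta+Z-\theta_i)\Big]^2\le m^2\Big(\frac1{2r}+\frac{\pi^2}{4n^2}\Big)\le\frac3{625}.
$$

The function $\sigma$ equals $s_i$ at all points closer to $\theta_i$ than $\frac\pi m\min\{|i-a-\frac12|,|i-a'-\frac12|\}$. Markov's inequality and $|\sigma-s_i|\le2$ complete the proof. ∎

We now prove the main result by a maximum principle for the conjugate of $F$. The test directions bisect a probability vector at a randomly shifted pair of quantiles. This device is borrowed from feedback coding [19, 20].

**Theorem 4.** *For every integer $n\ge1$ and every $n\le r\le\infty$,*

$$
\ln\min\{n,\sqrt r\}-12\ \le\ \beta(n,r)\ \le\ \ln\min\{n,\sqrt r\}+3 .
$$

*Proof.* Theorem 1(b) gives $\beta\le\ln(3\sqrt r)$, and Theorem 3 gives $\beta\le1+\ln(5n)$. This proves the upper bound.

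Since $\beta\ge0$, we may assume $\mu\ge25$ for the lower bound. Let $F$ be a $1$-majorant, and take $m$ and $\nu_i$ from Lemma 1. On the probability simplex $\Sigma\subset\mathbb R^m$, define

$$
\psi(y)=\sup_{p\in\mathcal P_n}\Big\{\sum_iy_ip(\nu_i)-F(p)\Big\},\qquad
\Psi(y)=\sum_iy_i\ln y_i-8\sum_i(1-y_i)\ln(1-y_i).
$$

Since $F\ge M$, we have $-F(0)\le\psi\le0$. A finite convex function on a simplex is upper semicontinuous [21, Theorem 10.2]. Hence $\psi-\Psi$ attains its maximum at some $y\in\Sigma$. We show that $y$ is a vertex, and suppose for contradiction that it is not.

*A necessary condition.* Let $z\in\mathbb R^m$ have sum zero and vanish wherever $y$ does. Let $\|v\|_{[r]}\le1$ and $\alpha=\sum_iz_iv(\nu_i)$. Condition (3) implies

$$
F(p+\varepsilon\alpha v)+F(p-\varepsilon\alpha v)\le2F(p)+\varepsilon^2\alpha^2 .
$$

For small $\varepsilon$, test $\psi(y\pm\varepsilon z)$ with $p\pm\varepsilon\alpha v$, add, and take the supremum over $p$. This gives

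$$
\psi(y+\varepsilon z)+\psi(y-\varepsilon z)-2\psi(y)\ge\varepsilon^2\alpha^2 .
$$

As $y$ maximizes $\psi-\Psi$, the same inequality holds for $\Psi$. Letting $\varepsilon\to0$, we obtain

$$
\alpha^2\le\mathcal Q(z):=\sum_{i:\,y_i>0}\frac{z_i^2}{y_i}-8\sum_i\frac{z_i^2}{1-y_i}. \tag{12}
$$

*Excluding a large coordinate.* Suppose that $y_k\ge\frac18$ for some $k$. Take $z=e_k-y$, where $e_k$ is the $k$th vertex. The first sum in (12) equals $(1-y_k)/y_k\le8(1-y_k)$. The second sum exceeds $1-y_k$, because $y\ne e_k$. Hence $\mathcal Q(z)<0$, which contradicts (12).

*Excluding small coordinates.* Suppose that all $y_i<\frac18$. Put $S=\sum_iy_i^2$ and $Y_k=\sum_{i\le k}y_i$. For $V$ uniform on $(0,\frac12)$, define

$$
a=\min\{k:Y_k\ge V\},\qquad a'=\min\{k:Y_k\ge V+\tfrac12\},
$$

$$
\ell=\sum_iy_i\big[d(i-a)+d(i-a')\big].
$$

We have $\mathbb P(a=k)+\mathbb P(a'=k)=2y_k$. Therefore

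$$
\mathbb E\ell=2\sum_{i,k}y_iy_k\,d(i-k)\le\sum_{i,k}(y_i^2+y_k^2)\,d(i-k)\le S/5 .
$$

Fix a value of $V$ with $\ell\le S/5$, and take the corresponding $s$ and $v$ from Lemma 1. Let $\bar s=\sum_iy_is_i=2(Y_{a'}-Y_a)-1$. The definitions of $a$ and $a'$ give $|\bar s|\le2\max_iy_i$. Thus $|\bar s|<\frac14$ and $\bar s^2\le4S$.

Take $z_i=y_i(s_i-\bar s)$, and note that $\frac34<|s_i-\bar s|<\frac54$. Since $\sum_iz_is_i=1-\bar s^2$, Lemma 1 gives $\alpha\ge1-\bar s^2-\frac54\ell$. Hence

$$
\alpha^2\ge2\alpha-1\ge1-2\bar s^2-\tfrac52\ell\ge1-\bar s^2-\tfrac92S .
$$

On the other hand, the first sum in (12) equals $1-\bar s^2$, so

$$
\mathcal Q(z)\le1-\bar s^2-8\sum_iz_i^2<1-\bar s^2-\tfrac92S .
$$

This again contradicts (12).

The maximum is therefore attained at a vertex, where $\Psi=0$ and $\psi\le0$. It follows that $\psi\le\Psi$ on $\Sigma$. At the uniform vector,

$$
-F(0)\le\psi\le\Psi\le8-\ln m .
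$$

Since $m\ge\mu/50$ and $\ln50<4$, we obtain $F(0)\ge\ln\mu-12$. ∎

**Remark 3.** For $n\ge2$, Theorems 1 and 4 show that weighted LSE is optimal up to an additive constant precisely when $r=O(n^2)$. The constant $12$ has not been optimized, and the lower bound is informative only for large degrees. For all degrees, $\beta(n,r)\ge\frac12$. Indeed, a $1$-majorant and $v=2\tau-1$ satisfy $2\le F(v)+F(-v)\le2F(0)+1$.

### 4.2. Algorithm Description and Convergence

We now insert a general majorant into the refinement scheme of [1]. For a partition $\Pi$, the approximation problem replaces the path constraint in (1) by $H_F(u,T)\le0$ for all $T\in\Pi$. By (2), each of its feasible points is feasible for (1).

**Algorithm 1** (after [1]). Start from $\Pi^0$ and repeat the following steps.

1. If the approximation problem is infeasible, bisect every interval and repeat this step.
2. Compute a KKT point $u$ with multipliers $\lambda_T\ge0$.
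3. Stop if $h(u,c(T))\ge-\epsilon_{act}$ whenever $\lambda_T>0$, and if $-\nabla_u\Phi-\sum_T\lambda_T\nabla_uh(u,c(T))$ is within $\epsilon_{stat}$ of the normal cone of $U$ at $u$.
4. Otherwise, split each interval with $\lambda_T>0$ into two or more equal parts.

**Assumption 2.** There are $u_s\in U$ and $\gamma>0$ with $h(u_s,t)\le-\gamma$ for all $t$.

**Assumption 3.** Step 2 always returns a KKT point, and $\sum_T\lambda_T\le\bar\lambda$ for a constant $\bar\lambda$.

**Theorem 5.** *Let $F$ be a $\rho$-majorant satisfying (4), and let $\epsilon_{act},\epsilon_{stat}>0$. Under Assumptions 1–3, Algorithm 1 terminates if $F(0)<\min\{\epsilon_{act},\gamma\}$. If $F(0)>\epsilon_{act}$, there is a linear problem on which it never terminates.*

*Proof.* The first part follows the argument of [1]. By (4), $DF(p)[1]=1$, and by (3), $DF$ is bounded on bounded sets. Hence, uniformly in $u$ and $T$,

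$$
H_F(u,T)=h(u,c(T))+F(0)+O(\Delta(T)),\qquad
\nabla_uH_F(u,T)=\nabla_uh(u,c(T))+O(\Delta(T)).
$$

Choose $\omega>0$ such that $\Delta(T)\le\omega$ implies $H_F(u_s,T)<0$ and, for all $u\in U$,

$$
H_F(u,T)-h(u,c(T))\le\epsilon_{act},\qquad
\bar\lambda\,\|\nabla_uH_F(u,T)-\nabla_uh(u,c(T))\|\le\epsilon_{stat}.
$$

If the approximation problem is infeasible, some interval is longer than $\omega$. If Step 3 fails, some interval with $\lambda_T>0$ is longer than $\omega$, since $H_F(u,T)=0$ on such intervals. Every unsuccessful iteration therefore splits an interval longer than $\omega$. This can happen only finitely often.

For the second part, take $\dot x=u$, $x(0)=0$, $\Phi=-x(1)$, $h=u$, $U=[-1,1]$ and $B_U=0$. Then $H_F=u+F(0)$ on every interval. Any KKT point has $u=-F(0)<-\epsilon_{act}$ and a positive multiplier, so Step 3 never succeeds. ∎

For $\epsilon_{act}\le\gamma$, a suitable majorant therefore guarantees termination once $\rho>(\ln\mu+3)/\epsilon_{act}$. No majorant satisfying (4) guarantees it when $\rho<(\ln\mu-12)/\epsilon_{act}$.

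## 5. Numerical Examples

The values below are evaluations of closed formulas. No solver timings are claimed.

*Example 1.* The experiments in [1] use $n=r=2$. For $w=(1,\frac18,1)$ and $z=2\tau-1$,

$$
D_w(\tau)=2\Big(\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}-z^2\ln2\Big)\le0,
$$

because the coefficients of the series sum to $\ln2$. Every quadratic therefore satisfies

$$
M(p)\le\frac1\rho\ln\Big(e^{\rho b_0}+\frac18e^{\rho b_1}+e^{\rho b_2}\Big). \tag{13}
$$

These weights are optimal. The condition $D_w\le0$ at $\tau=0,1,\frac12$ forces $w_0,w_2\ge1$ and $w_1\sqrt{w_0w_2}\ge\frac18$, so $\sum_jw_j\ge\frac{17}8$. This agrees with the known value $C_2=\ln\frac{17}8$ [22].

With $\rho=1500$ and $\epsilon_{act}=10^{-3}$ as in [1], the bias falls from $7.32\times10^{-4}$ to $5.03\times10^{-4}$. The tolerance left for discretization grows by 86%. For $p=\tau(1-\tau)$ and $\rho=8\ln2$, the bound (13) equals the true maximum $\frac14$, while the convex hull bound is $\frac12$.

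*Example 2.* Let $p=\tau(1-\tau)$, so that $K=\frac12$ and $b_j=j(r-j)/(r(r-1))$. Table 1 compares the three bounds at $\rho=2r$, which corresponds to $\kappa=1$ in (9).

**Table 1.** Overestimation of $M(p)=\frac14$.

| $r$ | Convex hull | Unit-weight LSE | LSE with weights (7) |
|---|---|---|---|
| 2 | 0.2500 | 0.3099 | 0.0966 |
| 4 | 0.0833 | 0.1799 | 0.0183 |
| 8 | 0.0357 | 0.1106 | 0.0015 |

At $r=8$, the weighted bound is about 23 times more accurate than the convex hull bound. Unit-weight LSE stays above the convex hull bound for every $\rho$.

## 6. Conclusion

The unavoidable bias of a smooth Taylor-Bernstein bound is $(\ln\min\{n,\sqrt r\}+O(1))/\rho$. For $r=O(n^2)$, precomputed weights in the existing LSE formula attain this value. The same weights cancel the leading error of the convex hull bound. The exact additive constant remains open. It also remains to find a closed formula for $r\gg n^2$, where our construction is given by an expectation.
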